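# Step-size exponent 1/2 is a threshold for noiseless SGD on smooth nets with zero initial output weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact single-sample SGD, with no added noise, on smooth nets with quadratic loss and a linear output layer initialized at zero. The step sizes are $\gamma t^{-\alpha}$, with $\gamma$ polynomially small. For $\alpha\ge 1/2$, no such net learns a family of negligible cross-predictability in polynomial time. For $\alpha<1/2$, every efficiently learnable class is learned by a designed net of this kind, which uses fixed gates and reads some extra random input bits. For $1/2\le\alpha<1$, we determine exactly which efficiently learnable classes remain learnable. In the regime of the lower bound, tanh nets of fixed depth with Gaussian hidden weights also fail to distinguish one cycle from two.

## 1. Introduction and definitions

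Abbe and Sandon [1] proved that gradient descent with added noise cannot learn a family of Boolean functions whose cross-predictability

$$\mathrm{Pred}=\mathbb E_{F,F'}\langle F,F'\rangle^2$$

is negligible, meaning $n^{-\omega(1)}$. Here $F,F'$ are independent draws from the family, and the inner product is taken under the input distribution $\mathcal P_X$ on $\{-1,+1\}^n$. The parities $p_s(x)=\prod_{i\in s}x_i$ are the basic example.

Bamas [2] studied the converse. His nets have smooth activations, quadratic loss and output weights that start at zero, and they exploit the projection $\pi_E f$ of the target on a space $E$ of polynomial dimension. He asks for a characterization of the classes learnable with constant accuracy. He also lists the removal of the noise and the hardness of connectivity as further problems.

The noise cannot simply be dropped, because SGD on a designed net can simulate any efficient learner [3, 4]. We show that for smooth nets with zero initial output weights, the answer depends on how fast the step size decays.

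**1.1. Definition.** A *net* is a function $N_\theta(x)=a\cdot h(x;w)$ with parameters $\theta=(a,w)\in\mathbb R^d$ and an initial point $\theta_1=(0,w_1)$. The map $h$ and the vector $w_1$ are arbitrary. The net is *smooth*, with parameter $\beta\ge1$, if it is $C^\infty$ in $\theta$, both $d$ and $\beta$ are polynomially bounded in $n$, and

$$\|\nabla_\theta^jN_\theta(x)\|\le C_j\beta^j\qquad\text{for all }x,\ j\ge1,\ \|\theta-\theta_1\|\le1/\beta .$$

These are operator norms, the $C_j$ do not depend on $n$, and $C_1=C_2=1$.

Fully connected tanh nets of fixed depth, polynomial width and polynomial weights are smooth (Claim 4.2). ReLU nets are not.

**1.2. Definition.** On a target $f$, *SGD* draws independent inputs $x_t$ and sets, in exact arithmetic,

$$\theta_{t+1}=\theta_t-\gamma_t\,\big(N_{\theta_t}(x_t)-f(x_t)\big)\,\nabla N_{\theta_t}(x_t).$$

The net predicts $+1$ with probability $(1+N_\theta(x))/2$, truncated to $[0,1]$. When $|N_\theta|\le1$, its *accuracy* is therefore $\frac12+\frac12\langle f,N_\theta\rangle$.

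A class $\mathcal F$ is *learnable at exponent $\alpha$* if there are a smooth net, a number $\gamma\le1/(nd\beta^2)$ and a polynomial $T$ such that, with $\gamma_t=\gamma t^{-\alpha}$, the expected accuracy of $\theta_T$ is $\frac12+\Omega(1)$ for every $f\in\mathcal F$. The net must be computable in polynomial time with polynomial advice. Each input comes with $n$ extra uniform bits, which the net may read and which do not affect the label.

**1.3. Definition.** The class $\mathcal F$ is *efficiently learnable with correlation $\rho$* if its members have polynomial-size circuits and some polynomial-size circuit $H(x;S)\in\{-1,+1\}$ satisfies

$$\mathbb E_S\langle f,H(\cdot\,;S)\rangle\ge\rho\qquad\text{for all } f\in\mathcal F .$$

Here $S$ consists of polynomially many independent examples labeled by $f$.

The class *has an edge* if some space $E$ of polynomial dimension satisfies $\|\pi_Ef\|\ge1/\mathrm{poly}(n)$ for all $f\in\mathcal F$. No computability is required of $E$.

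**Theorem 1.1.** *Let $\mathcal F$ be efficiently learnable with correlation $\rho=\Omega(1)$ under an arbitrary distribution $\mathcal P_X$.*

1. *If $0\le\alpha<1/2$, then $\mathcal F$ is learnable at exponent $\alpha$.*
2. *If $1/2\le\alpha<1$, then $\mathcal F$ is learnable at exponent $\alpha$ if and only if it has an edge.*

*In the learnable cases, accuracy $(1+\rho^2)/2-o(1)$ can be reached.*

The negative half holds in a stronger form, which removes the noise from the cross-predictability bound.

**Theorem 1.2.** *Consider any smooth net and any step sizes $\gamma_t\le1/(nd\beta^2\sqrt t)$. For every constant $c\ge1$ there are a constant $c'$ and a space $E$ of polynomial dimension such that the following holds for large $n$. If $\|\pi_Ef\|\le n^{-c'}$ and $t\le n^c$, then $\theta_t$ has expected accuracy at most $\frac12+n^{-c}$, and $\mathbb E\|N_{\theta_t}-f\|^2\ge1-3n^{-c}$.*

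*In particular, if $\mathrm{Pred}$ is negligible, then so is the average advantage over $1/2$ after polynomially many steps.*

The last sentence follows from Markov's inequality and the bound

$$\mathbb E_F\|\pi_EF\|^2=\operatorname{tr}(\pi_E\Sigma)\le\sqrt{\dim E\cdot\mathrm{Pred}},\tag{1}$$

where $\Sigma=\mathbb E\,F\otimes F$, so that $\operatorname{tr}\Sigma^2=\mathrm{Pred}$.

For example, Gaussian elimination learns parities on uniform inputs, and by (1) they have no edge. Hence parities are learnable at an exponent $\alpha\in[0,1)$ exactly when $\alpha<1/2$.

**1.4. Earlier work.** The lower bounds in [1, 3, 4, 6] use added noise, limited precision or limited memory. The bound for exact SGD in [7] uses a cryptographic assumption. Ben Arous, Gheissari and Jagannath [8] treat spherical SGD on single-index models.

Barzilai and Shamir [9] treat unmodified SGD on multi-index targets and allow constant step sizes. Their general theorem requires a non-degeneracy condition on the stochastic gradients along the trajectory, which they verify for certain two-layer nets with correlation loss. Theorem 1.2 restricts the step sizes and the initial output weights instead. It has no non-degeneracy or width assumption and allows any input distribution.

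Malach et al. [5] showed that an edge is necessary for approximate population gradient descent started at the zero function. Theorem 1.1 shows that for exact SGD this principle holds when $\alpha\ge1/2$ and fails when $\alpha<1/2$.

Two ideas in our proofs come from elsewhere. Storing examples in the weights and running a learner in the forward pass is the method of [3, 4]. The time scale $\sum_t\gamma_t^2$, and the splitting of SGD into a slow path and a fluctuation, come from work on label noise [10, 11, 12].

## 2. The positive result

**Theorem 2.1.** *Let $\mathcal F$ be efficiently learnable with correlation $\rho\ge0$. Assume that $0\le\alpha<1/2$, or that $1/2\le\alpha<1$ and $\mathcal F$ has an edge. There is a polynomial $d$ such that, for every inverse polynomial $\gamma\le1/(9nd)$, some smooth net with $d$ parameters and $\beta=3$ reaches expected accuracy $(1+\rho^2)/2-o(1)$ in polynomially many steps.*

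The net records examples in the signs of very small weights, and then amplifies those weights. For $\alpha<1/2$ the sampling noise drives the amplification. For $\alpha\ge1/2$ the edge drives it.

We first make the edge computable, using the usual argument for statistical query dimension [13].

**Claim 2.2.** *If $\mathcal F$ has an edge, there are $\mu=1/\mathrm{poly}(n)$ and polynomially many $g_1,\dots,g_m\in\mathcal F$ such that $\max_j|\langle f,g_j\rangle|\ge\mu$ for every $f\in\mathcal F$.*

*Proof.* Suppose $\|\pi_Ef\|^2\ge\delta$ on $\mathcal F$, and put $\mu^2=\delta^2/(2\dim E)$. Take a maximal subset $g_1,\dots,g_m$ whose pairwise correlations are below $\mu$ in absolute value. Applying (1) to the uniform distribution on this subset gives $\delta^2\le\dim E\,(1/m+\mu^2)$. Hence $m\le\mu^{-2}$, and maximality gives the conclusion. □

For $\alpha\ge1/2$ we use these functions, repeated if necessary so that $m\ge1/\mu$. For $\alpha<1/2$ we take $m=1$ and $g_1=0$.

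The labels will be recorded only up to a common sign, so we modify $H$. Run it on both signings of its sample, and keep the hypothesis with the larger absolute empirical correlation on $n$ further examples. The new circuit uses $M=\mathrm{poly}(n)$ examples and satisfies

$$\mathbb E_S\min_{\pm}|\langle f,H(\cdot\,;\pm S)\rangle|\ge\rho-o(1),\tag{2}$$

where $-S$ is $S$ with all labels flipped.

**The net.** The hidden weights are $u\in\mathbb R^D$, where $D=M(n+1)$. They form $M$ blocks $u^{(i)}\in\mathbb R^{n+1}$. A block with sign pattern $y\cdot(1,x)$ encodes the example $(x,y)$, and $S(u)$ denotes the encoded sample. The output weights are $a_{\rm rec}$, $a_{\rm out}$ and $b_{kj}$ for $k\le D$, $j\le m$. Thus $d=D+Dm+2$. All weights start at zero.

Let $B$ and $1/q$ be the least powers of two that are at least $nM$ and $nDm$, respectively. Let $\Delta$ be the least power of two such that

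$$\begin{cases}q\gamma^2B^{-4}\Delta^{1-2\alpha}\ge n^2&\text{if }\alpha<1/2,\\ q\mu^2\gamma B^{-4}\Delta^{1-\alpha}\ge n^2&\text{if }\alpha\ge1/2.\end{cases}\tag{3}$$

Put $T_0=B^4\Delta$, and let $T$ be least with $\sum_{T_0\le t<T}\gamma_t\ge nT_0^4$. All these numbers are polynomial in $n$, and $\gamma_t\ge T^{-2}$ for $t\le T$.

Let $\psi(z)=e^{-z^2/2}$. Fix a smooth $\phi:\mathbb R\to[0,1]$ that is $0$ on $[-\frac12,\frac12]$ and $1$ outside $(-1,1)$, and let $\Gamma(u)=\prod_k\phi(u_k)$. The extra input bits supply a uniform sign $\chi$ and, independently, one of the following channels.

| Channel | Probability | Output $N_\theta$ |
|---|---|---|
| trigger | $1/(B^3\Delta)$ | $a_{\rm rec}$ |
| record $i$, for each $i\le M$ | $1/(B\Delta)$ | $T^{-6}a_{\rm rec}\;u^{(i)}\cdot(1,x)$ |
| feed $(k,j)$, for each pair | $q$ | $b_{kj}\,g_j(x)$ |
| pump $(k,j)$, for each pair | $q$ | $b_{kj}\,\chi\,\psi(u_k)$ |
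| predict | the remaining $1-O(1/n)$ | $T_0^{-2}a_{\rm out}\,\Gamma(u)\,H(x;S(u))$ |

Since $\Gamma$ vanishes near every sign change of $u$, the net is $C^\infty$. On the ball $\|\theta\|\le1/3$ the last row is zero, and the other rows satisfy Definition 1.1 with $\beta=3$.

In a pump step, write $b=b_{kj}$, $\psi=\psi(u_k)$ and $\xi=\chi f(x)$. Then $\xi$ is a fresh uniform sign, and the update is

$$b\leftarrow b+\delta,\qquad u_k\leftarrow(1-b\delta)\,u_k,\qquad\text{where }\delta=\gamma_t\psi\,(\xi-b\psi).$$

For a fixed $k$, let $\Lambda_t=\ln(1-b\delta)$ if step $t$ pumps $u_k$, and let $\Lambda_t=0$ otherwise. While $|b|\le2$, a pump step satisfies

$$\Lambda_t\ge-b\delta-b^2\delta^2.\tag{4}$$

**Claim 2.3.** *With probability $1-o(1)$, all $|b_{kj}|$ stay at most $2$ up to time $T$, and the following hold for every $k$.*

1. *Every interval $I\subseteq[\Delta,T)$ has $\sum_I\Lambda_t\ge-1/2$.*
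2. *If $I\subseteq[\Delta,T_0]$ has length $\Delta$ and $|u_k|\le4$ throughout $I$, then $\sum_I\Lambda_t\ge n$.*

*Proof.* Assume first that $\alpha<1/2$, so that only pump steps change $b$. For $\lambda=1/(2\gamma)$, such a step satisfies

$$\mathbb E\,e^{\lambda(b+\delta)}\le\exp\Big(\lambda\big[(1-\gamma_t\psi^2)\,b+\gamma_t\psi^2/4\big]\Big)\le e^{\lambda\max(b,1/4)}.$$

Apply Theorem 5.1 of the appendix to $b$ and to $-b$. All $|b|$ stay below $1/2$, except with probability $2DTe^{-1/(8\gamma)}=o(1)$. On this event, (4) gives

$$\Lambda_t+\tfrac12(b+\delta)^2-\tfrac12b^2\ \ge\ (\tfrac12-b^2)\,\delta^2\ \ge\ \gamma_t^2\psi^2/16 .$$

The terms $b^2/2$ telescope and lie in $[0,1/8]$, which proves part 1. By Chernoff's bound, with probability $1-o(1)$ every interval of length $\Delta$ in $[1,T_0]$ contains at least $q\Delta/2$ pump steps for each $k$. The sum in part 2 is then $\Omega(q\Delta\gamma_{T_0}^2)-1/8$, which exceeds $n$ by (3).

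Now assume that $\alpha\ge1/2$. Stop the process if some $|b_{kj}|$ exceeds $2$. Until then, both $\Lambda_t$ and the increments of $b_{kj}$ are $O(\gamma_t)$. Also $\sum_{t\le T}\gamma_t^2\le\gamma^2(1+\ln T)$ and $\gamma\le\mu/n$. By the maximal form of Azuma's inequality, with probability $1-o(1)$ the martingale parts of all the processes $b_{kj}$ and $\sum_t\Lambda_t$ stay within $\mu/20$ of zero.

Put $\mu_j=\langle f,g_j\rangle$. The conditional mean increment of $b=b_{kj}$ is $q\gamma_t(\mu_j-(1+\psi^2)b)$. Write $b=\bar b+\mathcal M$, where $\mathcal M$ is the martingale part. Then

$$\bar b_{t+1}=\bar b_t+q\gamma_t(1+\psi^2)\Big(\frac{\mu_j}{1+\psi^2}-\mathcal M_t-\bar b_t\Big).$$

So $\bar b$ is a weighted average of its initial value $0$ and the numbers $\mu_j/(1+\psi^2)-\mathcal M_t$. It follows that $|b|\le1.1$, so the process is never stopped.

From time $\Delta$ on, the initial value has weight at most $e^{-2}$, by (3). For an index $j$ with $|\mu_j|\ge\mu$, we then have $|b_{kj}|\ge\mu/3$. Now (4) gives

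$$\mathbb E[\Lambda_t\mid\text{past}]\ge q\gamma_t\mu^2\psi(u_k)^2/9-O(\gamma_t^2).$$

Summing, and adding the martingale part, proves part 1. The sum in part 2 is $\Omega(q\mu^2\Delta\gamma_{T_0})-1/2$, which exceeds $n$ by (3). □

**Claim 2.4.** *There is a sample $S$ of $M$ independent examples such that the following holds with probability $1-o(1)$. Throughout $[T_0,T]$, all $|u_k|$ exceed $2$, and $S(u)$ is constant and equal to $S$ or $-S$.*

*Proof.* Let $t_0$ be the first trigger time, and let $t_i$ be the first later time at which record $i$ occurs. With probability $1-o(1)$:

- $\Delta\le t_0\le T_0/2$;
- the next $B^2\Delta$ steps contain every $t_i$ and no trigger;
- record $i$ does not recur in the $\Delta$ steps after $t_i$, for any $i$.

Indeed, the failure probabilities add up to at most $B^{-3}+e^{-B/2}+Me^{-B}+1/B+M/B$. These times depend only on the channels, so the examples $(x_{t_i},f(x_{t_i}))$ are independent with the right distribution. They form $S$.

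Assume these events and the conclusion of Claim 2.3. The estimates below are proved together by induction on time.

A pump step moves $u_k$ by at most $6\gamma_t|u_k|\psi(u_k)\le1$. A predict step increases the absolute value of $\hat a=T_0^{-2}a_{\rm out}$ by at most $T_0^{-4}$, so $|\hat a|\le T_0^{-3}$ up to time $T_0$. Predict steps before $T_0$ therefore move $u_k$ by $O(T_0^{-2})$ in total. At any time, a predict step moves $u_k$ only if $\frac12<|u_k|<1$.

While all $|u_k|\le T$ and $|a_{\rm rec}|\le2$, a record step moves $a_{\rm rec}$ by at most $2T^{-4}$ and each $u_k$ by at most $4T^{-6}$. A trigger step averages $a_{\rm rec}$ with a label. Hence these two bounds persist.

Before time $t_0$, both $a_{\rm rec}$ and $u$ stay at zero. The trigger sets $|a_{\rm rec}|=\gamma_{t_0}\ge T^{-2}$. Through the next $B^2\Delta$ steps, $a_{\rm rec}$ keeps its sign and at least half its size. The block $u^{(i)}$ is zero until step $t_i$, which sets it to

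$$\gamma_{t_i}T^{-6}a_{\rm rec}\,f(x_{t_i})\,(1,x_{t_i}).$$

This encodes the $i$-th example, with its label multiplied by the common sign of $a_{\rm rec}$. Each entry has size at least $T^{-10}/2$.

During the next $\Delta$ steps, an entry $u_k$ of this block changes only through pump steps and predict steps. Predict steps act only when $|u_k|>\frac12$, so they change $\ln|u_k|$ by $o(1)$ in total. Since $e^{n-1}T^{-10}>8$ for large $n$, part 2 of Claim 2.3 forces $|u_k|$ above $4$ within these steps.

By part 1, $|u_k|$ then stays above $4e^{-1/2-o(1)}>2$, where the $o(1)$ also covers the later record steps. No step changes its sign. All entries have passed $4$ by time $T_0$. □

*Proof of Theorem 2.1.* Write $H=H(\cdot\,;S(u))$, with $u$ taken at time $T_0$. On the event of Claim 2.4, every later predict step performs

$$\hat a\leftarrow(1-\nu_t)\,\hat a+\nu_t\,f(x_t)H(x_t),\qquad\nu_t=T_0^{-4}\gamma_t\le1/n .$$

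Consider this recursion conditionally on the history before $T_0$ and on all the channels. It averages independent signs of mean $\langle f,H\rangle$, with weights at most $1/n$. With probability $1-o(1)$, the $\nu_t$ of the predict steps add up to at least $n/2$, so the starting value has weight $o(1)$.

By Chebyshev's inequality, $\hat a=\langle f,H\rangle+o(1)$ in probability at time $T$. The expected accuracy is thus at least $\frac12+\frac12\mathbb E\langle f,H\rangle^2-o(1)$. Inequality (2) and Jensen's inequality finish the proof. □

## 3. A counterpart: removing the noise

Replacing $\theta$ by $\beta\theta$ and $\gamma_t$ by $\beta^2\gamma_t$ leaves SGD unchanged, so we assume $\beta=1$. Since $N_{\theta_1}=0$, we have $|N_\theta|\le1$ on the unit ball around $\theta_1$. Define

$$\varphi(\theta)=\langle f,N_\theta\rangle,\qquad L(\theta)=\tfrac12\|N_\theta\|^2,\qquad G(\theta)=\mathbb E_x\nabla N_\theta\nabla N_\theta^{\top},\qquad s_t=1+\sum_{i<t}\gamma_i .$$

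The mean gradient is $\nabla L-\nabla\varphi$. The next theorem says that SGD cannot leave a ball on which the signal $\nabla\varphi$ is small.

**Theorem 3.1.** *There is an absolute constant $c_0>0$ with the following property. Let $T\ge3$, $\ell\ge2\ln T$, $0<R\le1$ and $\eta\le c_0R^4/(d\ell^7)$. Suppose that $\gamma_ts_t\le\eta$ for $t\le T$, and that $\|\nabla\varphi\|\le\eta/T$ within distance $R$ of $\theta_1$. Then, with probability at least $1-e^{-\ell}$,*

$$\|\theta_t-\theta_1\|\le R\qquad\text{for all }t\le T .$$

The path of SGD can be very long, so we compare it with a short auxiliary path $z_t$. This path descends $L$, and is pulled towards $\theta_t$ in the directions where $G$ is small. Set $z_1=\theta_1$ and

$$\zeta_t=\theta_t-z_t,\qquad\kappa_t=8/\sqrt{s_t},\qquad P_t=(G(z_t)+\kappa_tI)^{-1},$$

$$F_t=\kappa_t^2P_t\zeta_t,\qquad v_t=\nabla L(z_t)-F_t,\qquad z_{t+1}=z_t-\gamma_tv_t .$$

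We measure the distance between the two paths by $Y_t=\zeta_t^\top P_t\zeta_t/\kappa_t$. Put

$$r=R/(4\sqrt\ell),\qquad y=\big(r/(64\ell)\big)^2,$$

and let $\tau$ be the first time at which $Y_t>y$. Since $P_t\preceq I/\kappa_t$, we have

$$\|P_t\zeta_t\|^2\le Y_t\le\|\zeta_t\|^2/\kappa_t^2 .\tag{5}$$

Hence $\|F_t\|\le r/(\ell s_t)$ for $t<\tau$. Also $s_T\le T$ and $\sum_{t<T}\gamma_t/s_t\le2\ln s_T\le\ell$.

**Claim 3.2.** *For every $t\le\min(\tau,T)$,*

$$L(z_t)\le\frac{2r^2}{s_t},\qquad\sum_{i<t}\gamma_is_i\|v_i\|^2\le9r^2,\qquad\|z_t-\theta_1\|\le\frac{3R}4 .$$

*Proof.* We use induction on $t$. Each step has length at most $2\eta$, so the polygonal path up to $z_t$ lies in the unit ball. There $\|\nabla^2L\|\le2$.

Let $a_i$ be the output weights of $z_i$, and let $K_i=\mathbb E\,hh^\top$ at its hidden weights. Because the output layer is linear,

$$0\preceq K_i\preceq I,\qquad\nabla_aL(z_i)=K_ia_i,\qquad a_i^\top K_ia_i=2L(z_i).$$

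Thus $a_{i+1}$ is within $\gamma_i\|F_i\|$ of $(I-\gamma_iK_i)a_i$. Since $a_1=0$ and $\sum_{i<t}\gamma_i\|F_i\|\le r$, we get $\|a_i\|\le r$ for $i\le t$, and

$$\|a_{i+1}\|^2\le\|a_i\|^2-2\gamma_iL(z_i)+2r\gamma_i\|F_i\| .$$

Summing gives $\sum_{i<t}\gamma_iL(z_i)\le r^2$.

Next, since $\gamma_i\le1/2$, the bound on $\nabla^2L$ gives

$$L(z_{i+1})\le L(z_i)-\tfrac{\gamma_i}2\|\nabla L(z_i)\|^2+\tfrac{\gamma_i}2\|F_i\|^2 .$$

Multiply by $s_{i+1}=s_i+\gamma_i\le2s_i$ and sum. As $\sum_{i<t}\gamma_is_i\|F_i\|^2\le r^2$, we obtain

$$s_tL(z_t)+\tfrac12\sum_{i<t}\gamma_is_i\|\nabla L(z_i)\|^2\le2r^2 .$$

This gives the first bound, and the triangle inequality gives the second. Finally, by Cauchy–Schwarz, $\sum_{i<t}\gamma_i\|v_i\|\le3r\sqrt\ell=3R/4$. □

For $t<\tau$ with $t\le T$, we have $P_t^{-1}\preceq9I$. Therefore

$$\|\zeta_t\|^2\le9\kappa_ty\le\min(\kappa_t,r^2),\tag{6}$$

and so $\|\theta_t-\theta_1\|\le R$. It remains to show that $\tau>T$ with high probability.

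In the next two claims, fix $t<\min(\tau,T)$ and condition on the past. We drop the index $t$, and write $q=\gamma\kappa$ and $|u|_P^2=u^\top Pu$. The hypotheses imply

$$\gamma\le\eta,\qquad\gamma/\kappa\le\eta,\qquad\gamma/\kappa^2\le\eta,\qquad\|\nabla\varphi(\theta)\|\le\eta\kappa^2 .$$

All implied constants below are absolute.

**Claim 3.3.** *We have $|\zeta_{t+1}|_P^2/\kappa\le(1-q)Y+U$, where*

$$\mathbb EU=O(d\eta q),\qquad\mathbb EU^2=O(\eta q),\qquad|U|=O(\eta).$$

*Proof.* Let $\xi$ be the stochastic gradient minus its mean. Then $\zeta_{t+1}=m-\gamma\xi$, where

$$m=\zeta-\gamma(A\zeta+e),\qquad A=G(z)+\kappa^2P,$$

$$e=\mathbb E\big[N_\theta(\nabla N_\theta-\nabla N_z)\big]+\mathbb E\big[(N_\theta-N_z-\nabla N_z\cdot\zeta)\nabla N_z\big]-\nabla\varphi(\theta).$$

Claim 3.2 gives $\|N_z\|\le\kappa/16$. Hence

$$\|e\|\le\tfrac{\kappa}{16}\|\zeta\|+\tfrac32\|\zeta\|^2+\eta\kappa^2 .$$

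By (5), $\|P\zeta\|\le\min(\sqrt y,\|\zeta\|/\kappa)$, so $|e\cdot P\zeta|\le\frac18\|\zeta\|^2+\eta\kappa^2$.

An eigenvalue $g\ge0$ of $G(z)$ corresponds to the eigenvalue $1-g\kappa/(g+\kappa)^2\in[\frac34,1]$ of $PA$. Using (6) and $\|A\|\le9$, we also have $|A\zeta+e|_P^2=O(\|\zeta\|^2+\eta\kappa^2)$. Expanding the square, for small $c_0$ we get

$$|m|_P^2\le|\zeta|_P^2-\gamma\|\zeta\|^2+3\gamma\eta\kappa^2 .$$

By (5), it follows that $|m|_P^2/\kappa\le(1-q)Y+3\eta q\le1$. We may thus take

$$U=3\eta q+\big(-2\gamma\,\xi\cdot Pm+\gamma^2|\xi|_P^2\big)/\kappa .$$

The noise is controlled by the same matrix that damps it. Indeed, $|N_\theta-f|\le2$ and (6) give $\|\xi\|\le4$ and

$$\mathbb E\,\xi\xi^\top\preceq4G(\theta)\preceq8\big(G(z)+\|\zeta\|^2I\big)\preceq8P^{-1}.$$

Consequently

$$\mathbb E|\xi|_P^2\le8d,\qquad|\xi|_P^2\le16/\kappa,\qquad\mathbb E(\xi\cdot Pm)^2\le8\kappa,\qquad|\xi\cdot Pm|\le4 .$$

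The three estimates follow from $\mathbb E\xi=0$, $\gamma^2/\kappa\le\eta q$, $\gamma/\kappa\le\eta$ and $d\eta^2\le1$. □

**Claim 3.4.** *With $\omega_t=\gamma_ts_t\|v_t\|^2/8$, we have*

$$P_{t+1}/\kappa_{t+1}\preceq e^{q/4+\omega_t}\,P_t/\kappa_t .$$

*Proof.* For any vector $u$, the functions $u\cdot\nabla N_{z_t}$ and $u\cdot\nabla N_{z_{t+1}}$ differ pointwise by at most $\gamma\|v\|\|u\|$. The triangle inequality gives

$$P_t^{-1}\preceq\Big(1+\frac{\gamma\|v\|}{\sqrt\kappa}\Big)^2\big(G(z_{t+1})+\kappa I\big)\preceq e^{2\gamma\|v\|/\sqrt\kappa}\,\frac{\kappa_t}{\kappa_{t+1}}\,P_{t+1}^{-1}.$$

Invert this inequality. Then use $(\kappa_t/\kappa_{t+1})^2=1+\gamma/s\le e^{q/8}$, together with

$$2\gamma\|v\|/\sqrt\kappa\le\gamma\kappa/8+8\gamma\|v\|^2/\kappa^2=q/8+\omega_t .\qquad\square$$

*Proof of Theorem 3.1.* Let $Z_t=Y_t\exp(-\sum_{i<t}\omega_i)$. Claim 3.2 bounds the sum by $9r^2/8$, so $Z_t\ge Y_t/2$ for $t\le\min(\tau,T)$.

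For $t<\min(\tau,T)$, Claims 3.3 and 3.4 give $Z_{t+1}\le(1-q/2)Z_t+U'$, where $U'$ is $U$ times a factor in $(0,2]$ determined by the past.

Put $\lambda=8\ell/y$. Since $y=R^2/(2^{16}\ell^3)$, we have $d\eta+\lambda\eta=O(c_0y)$. For small $c_0$, this gives $|\lambda U'|\le1$ and

$$\mathbb E\,e^{\lambda U'}\le\exp\big(\lambda\,\mathbb EU'+\lambda^2\,\mathbb EU'^2\big)\le e^{\lambda qy/16}.$$

Therefore $\mathbb E[e^{\lambda Z_{t+1}}\mid\text{past}]\le e^{\lambda\max(Z_t,\,y/8)}$. If $\tau\le T$, then $Z_\tau>y/2$. By Theorem 5.1, this has probability at most $Te^{-3\ell}\le e^{-\ell}$. □

We will use the following special case.

**Claim 3.5.** *Let $n$ be large, $\gamma_t\le1/(nd\sqrt t)$ and $3\le T\le\exp(n^{1/41})$. Suppose that $\|\nabla\varphi\|\le1/(ndT)$ within distance $n^{-1/5}$ of $\theta_1$. Then, with probability at least $1-\exp(-n^{1/40})$, all $t\le T$ satisfy $|N_{\theta_t}|\le1$ and $|\varphi(\theta_t)|\le1/T$.*

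*Proof.* We have $s_t\le3\sqrt t$, so $\gamma_ts_t\le3/(nd)$. This is where the exponent $1/2$ enters. Apply Theorem 3.1 with $R=n^{-1/5}$, $\ell=n^{1/40}$ and $\eta=3/(nd)$. Then integrate $\nabla\varphi$ along the segment from $\theta_1$, where $\varphi$ vanishes. □

*Proof of Theorem 1.2.* Let $T=\lceil n^c\rceil$. Choose a constant $k$ such that $C_{k+1}n^{-k/5}\le1/(2ndT)$ for large $n$. Let $E$ be spanned by the partial derivatives of $N_\theta$ at $\theta_1$ of orders $1,\dots,k$, viewed as functions of the input. Then $\dim E\le kd^k$.

Each partial derivative of $\varphi$ at $\theta_1$ of order $j\le k$ is at most $C_j\|\pi_Ef\|$ in absolute value. By Taylor's theorem, within distance $n^{-1/5}$ of $\theta_1$,

$$\|\nabla\varphi\|\le\sum_{j=1}^kC_jd^{j/2}\|\pi_Ef\|+C_{k+1}n^{-k/5}.$$

For a large enough $c'$, this is at most $1/(ndT)$ whenever $\|\pi_Ef\|\le n^{-c'}$. Claim 3.5 now bounds the accuracy. It also bounds the loss, since $\|N_\theta-f\|^2\ge\max(0,1-2\varphi(\theta))$. □

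*Proof of Theorem 1.1.* The positive statements are Theorem 2.1. Conversely, suppose that $\mathcal F$ is learnable at an exponent $\alpha\ge1/2$. By Theorem 1.2, every $f\in\mathcal F$ has $\|\pi_Ef\|>n^{-c'}$. Averaging the functions of $E$ over the extra bits preserves their correlation with $f$ and does not increase their norm. So $\mathcal F$ has an edge. □

## 4. An application to connectivity

Cross-predictability says nothing about a single fixed target, but Theorem 3.1 does. We use the problem of one cycle against two, which underlies the cycle task of [14]. That paper proves hardness of a variant by a symmetry and statistical query argument.

Let $X$ be the $\pm1$ adjacency vector of a graph on $2v$ vertices, so that $n=\binom{2v}{2}$. With probability $1/2$ the graph is a uniformly random Hamilton cycle. Otherwise it is a uniformly random pair of disjoint cycles of length $v$. Let $f(X)=1$ if the graph is connected, and $f(X)=-1$ otherwise.

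**Theorem 4.1.** *Consider a fully connected tanh net of polynomial width, with a fixed number $K$ of hidden layers and a linear output. Initialize the hidden weights independently as $\mathcal N(0,1/\text{fan-in})$, and the biases and output weights at zero. There are a polynomial $\beta$ and a constant $c>0$ such that, for large $n$, SGD with $\gamma_t\le1/(nd\beta^2\sqrt t)$ has expected accuracy at most $\frac12+\exp(-n^c)$ at every time $t\le\exp(n^c)$.*

**Claim 4.2.** *If the initial hidden weights are polynomially bounded, this net is smooth. Within distance $1/\beta$ of $\theta_1$, every pre-activation changes by less than $1$.*

*Proof.* On the strip $|\operatorname{Im}z|\le1$, tanh is analytic, bounded by $2$ and has bounded derivative. By induction over the layers, there is a polynomial $\beta_0$ such that complex perturbations of $\theta_1$ of norm at most $1/\beta_0$ move each pre-activation by less than $1$ and keep $|N_\theta|\le1$. Cauchy's estimate bounds the $j$-th derivative by $(2j\beta_0)^j$ on the ball of half that radius. Take $\beta=4\beta_0$. □

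**Claim 4.3.** *The target $f$ is orthogonal to every polynomial in $X$ of degree less than $v$.*

*Proof.* Let $A$ be a connected graph with fewer than $v$ edges. A homomorphism from $A$ to a cycle of length at least $v$ lifts to the infinite path, since no cycle of $A$ is long enough to wind around. So both input graphs receive the same number of homomorphisms from $A$, namely $2v$ times the number of rooted homomorphisms to the infinite path.

The equality extends to disconnected $A$ by multiplicativity. It extends to injective homomorphisms by inclusion–exclusion over quotients of $A$. Hence any given set of fewer than $v$ edges is present with the same probability under both labels. □

*Proof of Theorem 4.1.* Let $Q_1=n^{1/50}$, $Q_{i+1}=Q_i^{1/3}$ and $J=Q_{K+1}$.

Bernstein's theorem [16, Theorem 8.2] states that a function analytic and bounded by $2$ in the Bernstein ellipse of parameter $\varrho>1$ is within $4\varrho^{-k}/(\varrho-1)$ of a polynomial of degree $k$ on $[-1,1]$. Apply it to $\tanh(2Q_iz)$ with $\varrho=1+1/(2Q_i)$. We obtain a polynomial $p_i$ of degree $k_i=O(JQ_i)$ that is within $e^{-J}$ of tanh on $[-2Q_i,2Q_i]$. Downward induction gives $k_i\cdots k_K=O(Q_i^2/J)$.

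Call an input *$i$-bad* if, at initialization, layer $i$ is the first with a pre-activation outside $[-Q_i,Q_i]$. For a fixed input, each pre-activation is, given the earlier layers, a centered Gaussian of variance at most $1$. By Gaussian tails and Markov's inequality, with probability at least $1-e^{-J}$ the following holds: all weights are at most $n$ in absolute value, and for each $i$ the $i$-bad inputs have mass at most $e^{-Q_i^2/4}$. Fix such an initialization, and take $\beta$ from Claim 4.2.

For $\|\theta-\theta_1\|\le1/\beta$, replace tanh by $p_i$ in each layer $i$. The result $\tilde N_\theta$ is a polynomial in $X$ of degree $O(Q_1^2)<v$. On inputs that are not bad, it differs from $N_\theta$ by at most $n^{O(1)}e^{-J}$.

On an $i$-bad input, the layers before $i$ are still accurate. Chebyshev's growth bound $|p_j(z)|\le2(2\max(1,|z|))^{k_j}$ then gives

$$|\tilde N_\theta|\le n^{O(k_i\cdots k_K)}=e^{o(Q_i^2)} .$$

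Thus $\mathbb E_X|N_\theta-\tilde N_\theta|\le e^{-J/2}$, and Claim 4.3 gives $|\varphi(\theta)|\le e^{-J/2}$.

Rescale to $\beta=1$. Since $\|\nabla^2\varphi\|\le1$, a finite difference of length $e^{-J/4}$ shows that $\|\nabla\varphi\|\le3e^{-J/4}$ on the ball of radius $1/2$. Apply Claim 3.5 with $T=\lfloor e^{J/5}\rfloor$. □

**Questions/remarks.** The proof of Theorem 3.1 uses only upper bounds on the size and covariance of the gradient noise. The lower bounds therefore hold for minibatches of any size.

They concern the quadratic loss and the accuracy of Definition 1.2. We make no claim about the sign of an output that is close to zero. We also do not treat output weights initialized at the usual Gaussian scale.

Theorem 2.1 shows that the exponent $1/2$ cannot be improved over all smooth nets. Can it be improved for the tanh nets of Theorem 4.1?

## 5. Appendix

The following drift bound is standard; compare [15].

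**Theorem 5.1.** *Let $(Z_t)$ be an adapted process with $Z_1\le m$, let $\tau$ be a stopping time, and let $\lambda>0$. Suppose that*

$$\mathbb E[e^{\lambda Z_{t+1}}\mid\text{past}]\le e^{\lambda\max(Z_t,m)}\qquad\text{whenever }t<\min(\tau,T).$$

*Then, for every $x>0$,*

$$\mathbb P\big(Z_t\ge m+x\text{ for some }t\le\min(\tau,T)\big)\le Te^{-\lambda x}.$$

*Proof.* Stop the process at $\min(\tau,T)$ or when it first reaches $m+x$, whichever comes first. Each step increases $\mathbb E\,e^{\lambda Z_t}$ by at most $e^{\lambda m}$, so the final expectation is at most $Te^{\lambda m}$. Apply Markov's inequality. □
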